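\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lib}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\gm}{gm}
\allowdisplaybreaks

\title{Uniformly doubly robust estimators for longitudinal studies under
positivity violations: a logarithmic integral criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double robustness promises that a correct model for the outcome can make up
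for an incorrect model for treatment. Collaborative estimators rely on this
when they simplify the propensity score in response to empirical positivity
violations. We determine when the promise can be kept in a longitudinal study.
The target is the mean of a bounded outcome under a deterministic treatment
regime. The sequence of outcome regressions is one of $K\ge2$ known
candidates. The treatment mechanism is unrestricted, except that the
distribution function of the cumulative propensity score under the regime is
bounded by a distribution function $F$ that vanishes only at zero. If the
number of visits exceeds a multiple of $\log^2 n$ and $\log K/n\le F(1/4)$, we
prove that the minimax absolute error for the hardest set of candidates is
\[
\exp\int_0^1\log\max\{F(u),\,\log K/n\}\dd u,
\]
up to factors that depend only on $F(1/4)$. For fixed $K$, an estimator that
is doubly robust uniformly over distributions and numbers of visits exists if
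and only if $\int_0^1\log F(u)\dd u=-\infty$. Exponential tails of the inverse
probability weights are therefore sufficient, whereas bounds on all of their
moments need not be. For a fixed number $T$ of visits and $F(u)=u^\gamma$, the
minimax rate is $(\log K/n)^\beta$ with $\beta=\{\gamma/(1+\gamma)\}^T$,
provided $\beta<1/2$. Uniform root-$n$ estimation can thus be impossible with
two visits and a finite efficiency bound. A single estimator, which does not
use $F$, attains both rates. We also give a sharp bound on the weight that a
collaborative propensity score can place on a rare event.
\end{abstract}

\section{Introduction}

The mean outcome under a sustained treatment regime can be estimated from a
model for the sequential outcome regressions, or from a model for the
propensity scores \citep{Robins86,Bang05}. Doubly robust estimators use both,
and are consistent if either is correct. In a longitudinal study the relevant
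propensity score is a product over visits, and is often close to zero for some
participants. Such \textit{empirical positivity violations} make inverse
probability weights unstable, and lead the analyst to lean on the outcome
model.

\textit{Collaborative double robustness} \citep{vdL10} supports this practice.
It says that the propensity score needs to adjust only for the error of the
outcome model. \citet{Diaz18} used this principle to define the $e$-score, a
one-dimensional reduction of the propensity score, and \citet{Benkeser20}
proposed a related reduction. With a single treatment time, a reduced score is
a conditional expectation of the original one, so the reduction can only
stabilize the weights. \citet{Diaz18} anticipated an extension to longitudinal
studies, and suggested that such reductions could be used to select among
outcome models. Both proposals raise the question that we address here: under
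positivity violations, how much does a correct longitudinal outcome model
protect against ignorance of the treatment mechanism?

The existing theory answers this question in other settings. For one treatment
time, the effect of small propensity scores on rates of convergence has been
studied by \citet{Khan10} and \citet{Dorn25}, among others. For several times,
\citet{Luedtke17} and \citet{Rotnitzky17} developed multiply robust
estimators, \citet{Schnitzer20} developed a collaborative estimator, and
\citet{Viviano21} obtained root-$n$ inference from linear outcome models
without a model for treatment. The guarantees in this longitudinal literature
are typically stated for a fixed number of visits and propensity scores
bounded away from zero.

The work closest to ours is in offline reinforcement learning. \citet{Xie21}
select among candidate value functions through pairwise comparisons, and
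\citet{Li26} give data-dependent error bounds that require only a correct
value function class. \citet{Foster22} and \citet{Jia24} show that a correct
class can be insufficient. In particular, \citet{Jia24} show that the
difficulty is governed by the overlap that remains once states with equal
candidate values are merged, and that merging can worsen overlap by a factor
exponential in the horizon. Our lower bounds use this mechanism. The overlap
conditions in these hardness results concern marginal distributions of states
and actions. They do not control the cumulative weights, and so do not say
what happens when inverse weighting by the true propensity score would work
well.

Our main contribution is a formula for the minimax error in terms of a bound
$F$ on the distribution function of the cumulative propensity score. We take
the outcome to be bounded, the regime to be deterministic, the outcome model
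to be a finite library containing the truth, and the treatment mechanism to be
otherwise unrestricted. For long follow-up and the hardest library, the error
has the order of the geometric mean of $F$, truncated below at the statistical
resolution (Theorem~\ref{th:long}). This gives a necessary and sufficient
condition for double robustness to hold uniformly over distributions and
numbers of visits (Theorem~\ref{th:dr}). The condition is much stronger than
finiteness of the efficiency bound: it fails for weights with polynomial or
log-normal tails. The same geometric mean appears, with no loss of constants,
in an inequality for collaborative weights (Theorem~\ref{th:weights}).

Our second contribution concerns short follow-up. For polynomial tails we find
the minimax exponent when it is below $1/2$, and show that it decays
geometrically with the number of visits (Theorem~\ref{th:short}). Both rates
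are attained by one outcome model selection procedure, which requires neither
$F$ nor an estimate of the propensity score (Theorem~\ref{th:est}).

\section{Notation and Inferential Problem}

Consider $T$ visits and the data structure $O=(W_1,A_1,\ldots,W_T,A_T,Y)$. The
covariates $W_t$ take values in standard Borel spaces, and the outcome
$Y=W_{T+1}$ takes values in $[0,1]$. The variable $A_t$ indicates that the
participant is uncensored and has followed a given deterministic regime
through visit $t$, so that $1=A_0\ge A_1\ge\cdots\ge A_T$. We record $W_{t+1}$
only if $A_t=1$. The data are $n$ independent copies of $O\sim\PP$, with
empirical distribution $\Pn$, and we write $Pf=\int f\dd P$.

Let $H_t=(W_1,\ldots,W_t)$. The propensity scores and their cumulative
products are
\[
g_t(H_t)=\PP(A_t=1\mid A_{t-1}=1,H_t),\qquad G_t=\prod_{l\le t}g_l(H_l),
\qquad G=G_T,
\]
with $G_0=1$. Let $\QQ$ be the distribution of $H_{T+1}$ under the regime,
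obtained by drawing each $W_{t+1}$ from $\PP(\,\cdot\mid A_t=1,H_t)$. For any
nonnegative or bounded $\varphi$,
\begin{equation}\label{eq:change}
E\{A_t\varphi(H_{t+1})\}=E_\QQ\{G_t\varphi(H_{t+1})\},\qquad 0\le t\le T.
\end{equation}
The outcome regressions are $m_t(H_t)=E_\QQ(Y\mid H_t)$, and we write
$m=(m_1,\ldots,m_T)$. The target parameter is $\theta=E_\QQ(Y)=\PP m_1$. Under
sequential randomization it is the counterfactual mean under the regime
\citep{Robins86}. Our results are about $\theta$, and do not use its causal
interpretation.

Throughout, $F$ is a distribution function on $[0,1]$ with $F(0)=0$ and
$F(u)>0$ for $u>0$.

\begin{assumption}[Size of the positivity violation]\label{as:tail}
$\QQ(G\le u)\le F(u)$ for all $u\in[0,1]$.
\end{assumption}

This assumption implies $G>0$ almost surely, so $\theta$ is identified, but it
allows $G$ to be arbitrarily small. A \textit{library} $\lib$ is a known set
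of at most $K$ sequences $f=(f_1,\ldots,f_T)$, where $K\ge2$ and $f_t$ is a
function of $H_t$ with values in $[0,1]$. We set $f_{T+1}=m_{T+1}=Y$.

\begin{assumption}[Correct outcome model]\label{as:lib}
$m\in\lib$.
\end{assumption}

We study the minimax risk
\[
\risk(n,T,K,F)=\sup_{\lib}\ \inf_{\hat\theta}\ \sup_{\PP}\
E|\hat\theta-\theta| .
\]
The outer supremum is over covariate spaces and libraries, and the inner one
is over distributions that satisfy Assumptions~\ref{as:tail}
and~\ref{as:lib}. The estimator may depend on $\lib$ and $F$. The results will
be expressed through
\[
x_n=\frac{\log K}{n},\qquad
\omega(x)=\exp\int_0^1\log\max\{F(u),x\}\dd u .
\]
As $x\downarrow0$, $\omega(x)$ decreases to the geometric mean $\omega(0)$ of
$F$, which may be zero.

\subsection{Existing estimators and their bias}

For nonnegative weights $w_t(H_t)$ with $w_0=1$ and $E(A_tw_t)<\infty$, the
usual estimating function is
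\[
D_{w,f}(O)=f_1+\sum_{t=1}^TA_tw_t(f_{t+1}-f_t)
=A_Tw_TY+\sum_{t=1}^T(A_{t-1}w_{t-1}-A_tw_t)f_t .
\]
By (\ref{eq:change}), $\PP D_{w,m}=\theta$. Hence
\begin{equation}\label{eq:bias}
\PP D_{w,f}-\theta=\sum_{t=1}^TE\{(A_{t-1}w_{t-1}-A_tw_t)(f_t-m_t)\}.
\end{equation}
The right side vanishes if $f=m$ or if $w_t=1/G_t$ for all $t$. This is the
double robustness of \citet{Bang05}.

A known propensity score provides a useful benchmark. The estimator
$\Pn(A_TY/G)$ is unbiased, and its variance is at most
\begin{equation}\label{eq:ipw}
\frac1nE_\QQ(1/G)\le\frac1n\int_0^1\frac{\dd F(u)}{u}
\end{equation}
for every $T$. The last integral also bounds the nonparametric efficiency
bound \citep{vdLRobins03}. For $F(u)=u^\gamma$ it is finite when $\gamma>1$.

\section{Collaborative double robustness with several visits}

\begin{definition}[Collaborative weights]
Let $V_t$ be any function of $H_t$, and let $\V_t=\sigma(V_1,\ldots,V_t)$. The
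collaborative scores and weights based on these summaries are
\[
e_t=\PP(A_t=1\mid A_{t-1}=1,\V_t),\qquad w^e_t=\prod_{l\le t}e_l^{-1}.
\]
\end{definition}

If $f_t-m_t$ is $\V_t$-measurable for every $t$, then (\ref{eq:bias}) vanishes
at $w=w^e$. Collaborative double robustness thus extends to several visits.
The stabilization of the weights does not. For $T=1$ it follows from
$A_1/e_1=E(A_1/g_1\mid A_1,\V_1)$ and Jensen's inequality. For $T>1$, a summary
may pool participants who had a small propensity score at an earlier visit
with others who will have one at a later visit. The collaborative weight then
multiplies small probabilities that belong to different people. Our first
result determines how far this can go.

\begin{theorem}[Weight carried by a rare event]\label{th:weights}
Under Assumption~\ref{as:tail}, for all summaries and every event $B$
determined by $H_{T+1}$,
\begin{equation}\label{eq:weights}
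E(A_Tw^e_T\one_B)\le\exp\int_0^1\log\QQ\big(B\cup\{G\le u\}\big)\dd u .
\end{equation}
Let $0<q<1$. The supremum of the left side over all $T$, all $\PP$ satisfying
Assumption~\ref{as:tail}, all summaries, and all $B$ with $\QQ(B)\le q$ is
exactly
\[
\exp\int_0^1\log\min\{1,F(u)+q\}\dd u .
\]
\end{theorem}

All proofs are in the Supplementary Materials. The variable $A_Tw_T^e$ has
mean one. Letting $q\downarrow0$ shows that $\omega(0)$ is the largest share
of the total weight that can be placed on events of vanishing probability. For
the full propensity score this share is zero, since
$E(A_T\one_B/G)=\QQ(B)$. The next two results show that no other way of using
the outcome model avoids the difficulty.

\begin{theorem}[Minimax risk with long follow-up]\label{th:long}
Suppose $x_n\le F(1/4)$ and $T\ge1+\log^2(4/x_n)$. There is a universal
constant $C$ such that
\[
\frac{\omega(x_n)}{500}\ \le\ \risk(n,T,K,F)\ \le\
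\frac{C\,\omega(x_n)}{F(1/4)^{3/4}} .
\]
The upper bound holds for all $n$ and $T$.
\end{theorem}

Since $\omega(x)\ge F(u)x^u$ for all $u,x\in(0,1)$, this rate is slower than
every power of $n$. If $\log F$ is integrable, the risk does not tend to zero
at all, even with $K=2$.

\begin{theorem}[Minimax risk with polynomial tails]\label{th:short}
Let $F(u)=u^\gamma$ with $\gamma>0$, let $x_n\le1$, and put
$\beta=\{\gamma/(1+\gamma)\}^T$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta<1/2$, then $c\,x_n^\beta\le\risk(n,T,K,F)\le Cx_n^\beta$.
\item If $\beta>1/2$, then $\risk(n,T,K,F)\le Cx_n^{1/2}$.
\item If $T\ge C\log\log(16/x_n)$, then $\risk(n,T,K,F)\ge c$.
\end{enumerate}
The positive constants depend only on $(\gamma,T)$ in (a) and (b), and only on
$\gamma$ in (c).
\end{theorem}

The lower bounds come from one construction. A baseline covariate determines
the single visit at which a participant may leave the regime. It also affects
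when the outcome is settled, but enters none of the outcome regressions. Write
$\epsilon(v)=\inf\{u:F(u)\ge v\}$, $0<v\le1$, for the quantile function of
$F$.

\begin{lemma}[General lower bound]\label{le:lower}
Let $1\ge v_0\ge\cdots\ge v_{T-1}>0$ satisfy $\epsilon(v_{T-1})\le1/2$ and
$v_{T-1}\epsilon(v_{T-1})\le x_n/16$. Then
\[
\risk(n,T,K,F)\ge\frac{v_0}{16}\prod_{t=1}^{T-1}
\left\{1+\frac1{v_t}\int_{v_t}^{v_{t-1}}\epsilon(v)\dd v\right\}^{-1}.
\]
\end{lemma}

\begin{remark}
For $K=2$, every library used in the proof consists of functions of a
three-valued status variable and, at the last visit, one binary covariate. The
lower bounds with $K=2$ therefore also hold for the saturated parametric
outcome model in these variables. For fixed $T$ that model does not change
with $n$.
\end{remark}

\section{Proposed Estimators}

Our first estimator selects an outcome model and applies the $g$-formula. As
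in the construction of the $e$-score, outcome residuals are examined along a
one-dimensional summary. Here the summary is the disagreement between two
candidates, an idea that we take from \citet{Xie21}. To obtain bounds that do
not depend on $T$, we accumulate residuals from the first visit at which the
disagreement exceeds a given level.

Let $\bar\jmath$ be the smallest positive integer with
$2^{-\bar\jmath}\le x_n^{1/2}$.

\begin{enumerate}[label=Step~\arabic*.,align=left,leftmargin=*]
\item \textit{Form windows.} For each ordered pair $(f,f')$ in $\lib$ and each
$j\in\{1,\ldots,\bar\jmath\}$, put $s=f-f'$ and $\eta=2^{-j}$. Define the
following windows $\chi=(\chi_1,\ldots,\chi_T)$, each with scale
$\eta_\chi=\eta$ and a penalty $p_\chi$:
\begin{enumerate}[label=(\roman*)]
\item for each $y\in\{0,\eta,2\eta,\ldots,1\}$,
\[
\chi_t=\one\{\max\nolimits_{l\le t}s_l>y\},\qquad p_\chi=2j;
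\]
\item for each $l\in\{1,\ldots,T\}$,
\[
\chi_t=\one\{t=l,\ s_t>32\eta\},\qquad
p_\chi=l+\min(j,\bar\jmath+1-j).
\]
\end{enumerate}
\item \textit{Accumulate residuals.} For each $h\in\lib$ and each window, let
\[
r_\chi(h)=\sum_{t=1}^TA_t\chi_t(h_{t+1}-h_t),\qquad I_\chi=\max_tA_t\chi_t .
\]
\item \textit{Select and substitute.} Let $\hat f$ minimize over $h\in\lib$
the criterion
\[
L(h)=\max_\chi\big\{n\eta_\chi|\Pn r_\chi(h)|
-2n\eta_\chi^2\Pn I_\chi-p_\chi\big\},
\]
and define $\hat\theta=\Pn\hat f_1$.
\end{enumerate}

The following theorem does not require Assumption~\ref{as:lib}. Define
\[
a=\min_{f\in\lib}\max_{t\le T}\|f_t-m_t\|_{L_\infty(\QQ)},\qquad
\|s\|_*=\PP\Big(\max_{t\le T}A_{t-1}|s_t|\Big).
\]

\begin{theorem}[Risk of $\hat\theta$]\label{th:est}
Suppose Assumption~\ref{as:tail} holds.
\begin{enumerate}[label=(\alph*)]
\item There is a universal constant $C$ such that, for all $n$ and $T$,
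\[
E|\hat\theta-\theta|+E\|\hat f-m\|_*\le CF(1/4)^{-3/4}\,\omega(x_n+a^2).
\]
\item Let $F$ and $\beta$ be as in Theorem~\ref{th:short}, with
$\beta\ne1/2$ and $a^2\le x_n\le1$. Then
$E|\hat\theta-\theta|\le Cx_n^{\min(\beta,1/2)}$, where $C$ depends only on
$(\gamma,T)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator does not use $F$, so these bounds hold simultaneously for all
$F$ that satisfy Assumption~\ref{as:tail}. They apply to an infinite outcome
model by taking $\lib$ to be a net in the supremum norm. In particular, if
$\omega(0)=0$, then $\theta$ can be estimated uniformly consistently in any
outcome model that has nets of radius $o(1)$ and log-cardinality $o(n)$.
\end{remark}

\subsection{Achieving double robustness}

Suppose now that the analyst also has a fixed working propensity score
$\tilde g=(\tilde g_1,\ldots,\tilde g_T)$, with cumulative products
$\tilde G_t$.

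\begin{definition}[Uniform double robustness]
Fix $K\ge2$ and $F$. An estimator, which may depend on $(F,\lib,\tilde g)$, is
uniformly doubly robust if its mean absolute error tends to zero as
$n\to\infty$, uniformly over all $T$, $\lib$, $\tilde g$, and $\PP$ such that
Assumption~\ref{as:tail} holds and either $m\in\lib$ or $\tilde g=g$.
\end{definition}

For our second estimator, compute $\hat f$ from the first half of the sample.
Put $\lambda_n=\omega(x_n)^{-1/2}$ and $w_t=\min(1/\tilde G_t,\lambda_n)$ for
$t\ge1$. Let $\hat\theta_{\rm dr}$ be the average of $D_{w,\hat f}$ over the
second half.

\begin{theorem}[Existence of uniformly doubly robust estimators]\label{th:dr}
A uniformly doubly robust estimator exists if and only if
\begin{equation}\label{eq:criterion}
\int_0^1\log F(u)\dd u=-\infty .
\end{equation}
When (\ref{eq:criterion}) holds, $\hat\theta_{\rm dr}$ is such an estimator.
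\end{theorem}

The necessity of (\ref{eq:criterion}) extends to sequential and multiple
robustness, understood in the same uniform sense, because these properties
include the case in which all outcome regressions are correctly modeled.

\section{Illustrative Examples}

Table~\ref{tab:ex} evaluates the formula of Theorem~\ref{th:long} for several
tails of the weight $1/G$. In every row, a known propensity score gives
root-$n$ estimation uniformly in $T$, by (\ref{eq:ipw}). In every row but the
first, all moments of $1/G$ are bounded. Uniform double robustness is possible
only in the last two rows.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\hline
Tail of $1/G$ & $F(u)$ & $\omega(x)$ as $x\downarrow0$\\
\hline
Polynomial & $u^\gamma$, $\gamma>1$ & tends to $\exp(-\gamma)$\\
Log-normal & $\exp(-b\log^2u)$ & tends to $\exp(-2b)$\\
Stretched exponential & $\exp\{-b(u^{-1/2}-1)\}$ & tends to $\exp(-b)$\\
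Exponential & $\exp\{-b(u^{-1}-1)\}$ & equals $(1+\ell/b)^{-b}$\\
Gaussian & $\exp\{-b(u^{-2}-1)\}$ &
equals $\exp\{2b-2b(1+\ell/b)^{1/2}\}$\\
\hline
\end{tabular}
\caption{Order of the minimax risk with long follow-up. Here $b>0$ and
$\ell=\log(1/x)$.}
\label{tab:ex}
\end{table}

For short follow-up, take $F(u)=u^2$ and $K=2$. Inverse weighting by the true
propensity score has variance at most $2/n$ for every $T$. By
Theorem~\ref{th:short}, a correct outcome model gives the rate $n^{-1/2}$ with
one visit, but only $n^{-4/9}$ with two, $n^{-8/27}$ with three, and about
$n^{-0.13}$ with five.

The case $T=2$ shows why. Consider a stratum with probability of order
$n^{-4/9}$. Most of its members have $g_1$ of order $n^{-2/9}$ and $g_2=1$. A
subgroup with probability of order $n^{-2/3}$ has $g_1=1$ and $g_2$ of order
$n^{-1/3}$. After the first visit, the two kinds of participant are present in
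comparable numbers. A score that does not distinguish them at the first visit
assigns the subgroup a cumulative probability of order
$n^{-2/9}n^{-1/3}=n^{-5/9}$. A fixed share of the weight of the stratum then
rests on a cell with a bounded expected number of observations.

\section{Discussion}

The two halves of double robustness enter the bias formula (\ref{eq:bias})
symmetrically, but under positivity violations they offer very different
protection. A known propensity score gives root-$n$ estimation, for any number
of visits, once the weights have bounded variance. A correct outcome library
gives consistency uniformly in the number of visits only under
(\ref{eq:criterion}). The geometric mean that measures this gap has the same
form as the prediction error in Szeg\H{o}'s theorem \citep{Grenander58},
although our proofs do not use that theorem.

These results qualify the advice to remove from the propensity score the
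variables that do not predict the outcome. In a longitudinal study, such a
variable may be what separates participants who are likely to leave the regime
at different visits. Removing it preserves collaborative double robustness,
and yet can make the weights much less stable. No longitudinal version of the
$e$-score can escape the lower bounds without further assumptions. Our
construction uses a variable that affects later covariates, so it is not an
argument for keeping pure instruments.

Our conclusions concern the worst case. They are compatible with pointwise
limit theorems for fixed $T$ and $\PP$, and with faster rates when the
propensity score can be learned. We have not determined the exact risk at the
boundary $\beta=1/2$, the best dependence on $K$ when $\beta>1/2$, or the risk
for general $F$ at intermediate numbers of visits. The estimators were
designed to attain the rates, and we have not studied their limiting
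distributions or their numerical performance.

\appendix
\section{Supplementary Materials}

We use two consequences of the equivalence
$\epsilon(v)\le u\Leftrightarrow v\le F(u)$. First, by Fubini's theorem,
\begin{equation}\label{eq:omega}
\omega(x)=\exp\left\{-\int_x^1\frac{\epsilon(v)}v\dd v\right\},
\qquad 0<x\le1.
\end{equation}
Second, under Assumption~\ref{as:tail}, every event $B$ satisfies
\begin{equation}\label{eq:lorenz}
E_\QQ(G\one_B)=\int_0^1\QQ(B,G>u)\dd u
\ge\int_0^1\{\QQ(B)-F(u)\}_+\dd u=\int_0^{\QQ(B)}\epsilon(v)\dd v .
\end{equation}

\subsection{Theorem~\ref{th:weights}}

\begin{proof}
For $\varphi:[0,1]\to[0,1]$, let $\gm(\varphi)=\exp\int_0^1\log\varphi$. For a
random variable $X\in[0,1]$ and a distribution $P$, let $\gm_P(X)$ be $\gm$ of
the distribution function of $X$. Define $\gm_P(X\mid\V)$ in the same way from
the conditional distribution function. We have
\begin{equation}\label{eq:dual}
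\gm(\varphi)=\inf_\nu\ \gm(\nu)\int_0^1\frac{\varphi(u)}{\nu(u)}\dd u ,
\end{equation}
where $\nu$ ranges over measurable functions with values in $(0,1]$ that are
bounded away from zero. One inequality is Jensen's. The other follows by
taking $\nu=\max(\varphi,\delta)$ and letting $\delta\downarrow0$. Thus $\gm$
is an infimum of linear functionals, and so
\begin{equation}\label{eq:concave}
E_P\{\gm_P(X\mid\V')\mid\V\}\le\gm_P(X\mid\V)\qquad\text{if }\V\subset\V'.
\end{equation}

\textit{One treatment step.} Let $g,X\in[0,1]$ be random variables with
$E_Pg>0$, and let $\dd P'=g\dd P/E_Pg$. We claim that
\begin{equation}\label{eq:step}
\gm_{P'}(X)\le\gm_P(gX).
\end{equation}
Put $\nu(u)=\max\{P(gX\le u),\delta\}$ and $\Psi(x)=\int_x^1\dd u/\nu(u)$.
Then $E_P\Psi(gX)=\int_0^1P(gX\le u)/\nu(u)\dd u\le1$. The function
$\psi(x)=\Psi(x)-(1-x)$ is nonnegative and nonincreasing, so
\[
\Psi(gX)=\psi(gX)+1-gX\ge g\psi(X)+1-gX=g\Psi(X)+1-g .
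\]
Taking expectations gives $E_P\{g\Psi(X)\}\le E_Pg$, that is,
$\int_0^1P'(X\le u)/\nu(u)\dd u\le1$. By (\ref{eq:dual}),
$\gm_{P'}(X)\le\gm(\nu)$. Letting $\delta\downarrow0$ proves (\ref{eq:step}).

\textit{Induction over visits.} Let $\dd\QQ_t=G_t\dd\QQ/E_\QQ G_t$. By
(\ref{eq:change}), $H_{t+1}$ has the same distribution under $\QQ_t$ as under
$\PP(\,\cdot\mid A_t=1)$. Given $\V_t$, the density of $\QQ_t$ with respect to
$\QQ_{t-1}$ is $g_t/e_t$. Put $\V_{T+1}=\sigma(H_{T+1})$ and
\[
X_t=\one_{B^c}\prod_{l=t}^Tg_l,\qquad \Delta_{T+1}=\one_B,\qquad
\Delta_t=E_{\QQ_t}(\Delta_{t+1}\mid\V_t).
\]
We show that $\Delta_t\le\gm_{\QQ_{t-1}}(X_t\mid\V_t)$. At $t=T+1$ both sides
equal $\one_B$. If the inequality holds at $t+1$, then (\ref{eq:concave}) and
(\ref{eq:step}) give
\[
\Delta_t\le\gm_{\QQ_t}(X_{t+1}\mid\V_t)
\le\gm_{\QQ_{t-1}}(g_tX_{t+1}\mid\V_t)=\gm_{\QQ_{t-1}}(X_t\mid\V_t).
\]
Moreover,
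$E(A_tw_t^e\Delta_{t+1})=E(A_tw_t^e\Delta_t)=E(A_{t-1}w_{t-1}^e\Delta_t)$.
Hence, using (\ref{eq:concave}) once more,
$E(A_Tw_T^e\one_B)=E_\QQ\Delta_1\le\gm_\QQ(X_1)$. Since
$\{X_1\le u\}=B\cup\{G\le u\}$, this is (\ref{eq:weights}).

\textit{Sharpness.} The upper bound on the supremum follows from
(\ref{eq:weights}). For the lower bound, let $W_1=U$ be uniform on $(0,1]$,
and take $1=v_0>\cdots>v_T=q$. Set $g_t=\epsilon(U-q)$ if
$v_t<U\le v_{t-1}$, and $g_t=1$ otherwise. Then Assumption~\ref{as:tail}
holds. Let $V_t=\one\{U\le v_{t-1}\}$ and $B=\{U\le q\}$. On $B$ we have
$A_T=1$ and
$e_t=\{v_t+\int_{v_t}^{v_{t-1}}\epsilon(v-q)\dd v\}/v_{t-1}$. Therefore
\[
E(A_Tw_T^e\one_B)=\prod_{t=1}^T
\left\{1+\frac1{v_t}\int_{v_t}^{v_{t-1}}\epsilon(v-q)\dd v\right\}^{-1}.
\]
As the mesh of the partition tends to zero, this converges to
$\exp\{-\int_q^1\epsilon(v-q)\dd v/v\}$. By Fubini's theorem, the limit is
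$\exp\int_0^1\log\min\{1,F(u)+q\}\dd u$.
\end{proof}

\subsection{Lemma~\ref{le:lower}}

\begin{proof}
Put $J=\lfloor K/2\rfloor$, $\epsilon_0=\epsilon(v_{T-1})$, and
$d_t=\int_{v_t}^{v_{t-1}}\epsilon(v)\dd v$. Define
\[
b_T=\frac14,\qquad b_t=\frac{b_{t+1}}{1+d_t/v_t}\quad(t<T),\qquad
\mu_t=\frac1{2(1-b_t)} .
\]
Then $1/2\le\mu_1\le\cdots\le\mu_T=2/3$. We must show that
$\risk\ge v_0b_1/4$.

\textit{The distributions.} Fix $k\le J$. The covariates are a baseline
variable $U$, uniform on $(0,1]$; a status $S_t\in\{0,1,*\}$ at each visit;
and, at visit $T$, a vector $X$ of $J$ independent Bernoulli$(2/3)$ variables,
drawn independently of $U$ and $S_1,\ldots,S_T$. We call the status $*$
pending. The data are generated as follows.
\begin{itemize}
\item If $U\le v_0$, then $S_1=*$. Otherwise $S_1$ is Bernoulli$(1/2)$.
\item If $S_t\in\{0,1\}$, then $g_t=1$, the status never changes again, and
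$Y=S_t$.
\item If $S_t=*$, $t<T$, and $U>v_t$, then $g_t=\epsilon(U)$ and $S_{t+1}$ is
Bernoulli$(\mu_t)$.
\item If $S_t=*$, $t<T$, and $U\le v_t$, then $g_t=1$. The next status is $*$
with probability $\mu_t/\mu_{t+1}$, and is $0$ otherwise.
\item If $S_T=*$, then $g_T=(2-X_k)\epsilon_0$ and $Y=X_k$.
\end{itemize}
Call this distribution $P_{+,k}$. Let $P_{-,k}$ be its image when the values
$0$ and $1$ are exchanged in $Y$ and in every $S_t$.

Along any trajectory at most one $g_t$ differs from one. That score is at
least $\epsilon(U)$, because $S_T=*$ implies $U\le v_{T-1}$. Thus
$G\ge\epsilon(U)$, and Assumption~\ref{as:tail} holds. Under $P_{+,k}$,
backward induction gives $m_t=S_t$ if $S_t\ne*$, $m_T=X_k$ if $S_T=*$, and
$m_t=\mu_t$ if $S_t=*$ and $t<T$. Under $P_{-,k}$ the last two values are
replaced by $1-X_k$ and $1-\mu_t$. These $2J\le K$ sequences do not involve
$U$, and we take them as the library. The parameter values are
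$\theta_\pm=1/2\pm v_0(\mu_1-1/2)$, so
\[
\theta_+-\theta_-=\frac{v_0b_1}{1-b_1}\ge v_0b_1 .
\]

\textit{The data without $U$.} Given a pending history at visit $t<T$, the
variable $U$ is uniform on $(0,v_{t-1}]$. The conditional probabilities of
$\{A_t=1,S_{t+1}=1\}$ and $\{A_t=1,S_{t+1}=0\}$ under $P_{+,k}$ therefore
differ by
\[
\frac{d_t(2\mu_t-1)-v_t(1-\mu_t/\mu_{t+1})}{v_{t-1}}
=\frac{d_tb_t-v_t(b_{t+1}-b_t)}{v_{t-1}(1-b_t)}=0 .
\]
Given $S_T=*$, the events $\{A_T=1,Y=1\}$ and $\{A_T=1,Y=0\}$ both have
probability $2\epsilon_0/3$. Hence the observed data other than $(U,X)$, which
we denote by $O'$, have the same distribution under all the $P_{\pm,k}$.

Let $P_0$ be this distribution of $O'$, with $X$ drawn independently and
recorded when $A_{T-1}=1$. Fix a sign, and let $\ell_k$ be the density with
respect to $P_0$ of the data without $U$ under $P_{\pm,k}$. It is a function
of $(O',X_k)$, and equals one unless $S_T=*$. Under $P_0$ and given $O'$, the
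$\ell_k$ are independent with mean one. Thus $P_0(\ell_k\ell_{k'})=1$ for
$k\ne k'$. Summing over the two completed outcomes and over $A_T=0$ gives
\[
P_0(\ell_k^2\mid S_T=*)=\epsilon_0+2\epsilon_0+
\frac{\frac23(1-\epsilon_0)^2+\frac13(1-2\epsilon_0)^2}
{\frac23(1-\epsilon_0)+\frac13(1-2\epsilon_0)}\le1+2\epsilon_0 .
\]
Since $P_0(S_T=*)\le v_{T-1}$, we have $P_0\ell_k^2\le1+x_n/8$. Consider the
mixture over $k$ of the distributions of a sample of size $n$. Its chi-squared
divergence from $P_0^n$ is at most
\[
\frac{(1+x_n/8)^n-1}{J}\le\frac{K^{1/8}-1}{J}\le\frac14 ,
\]
where we used $K^{1/8}\le(1+J)^{1/4}\le1+J/4$. Each of the two mixtures is
thus within total variation distance $1/4$ of $P_0^n$, and they are within
$1/2$ of each other.

\textit{Hiding $U$.} We use a random relabeling, in the spirit of
\citet{RobinsRitov97}. Replace the baseline covariate by a variable $Z$,
uniform on $(0,1]$, and set $U=\Xi(Z)$. The map $\Xi$ divides $(0,1]$ into $N$
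equal cells, permutes them uniformly at random, and shifts each cell
cyclically by an independent uniform amount. Every realization of $\Xi$
preserves Lebesgue measure. It therefore yields a distribution that satisfies
both assumptions, with the same library and the same $\theta_\pm$.

Given $Z_1,\ldots,Z_n$ in distinct cells, the variables $\Xi(Z_i)$ are
distributed as independent uniforms conditioned to fall in distinct cells.
After averaging over $\Xi$, the joint distribution of the $Z_i$ and $U_i$ is
therefore within $n^2/N$ of that of $2n$ independent uniforms. The remaining
data are generated from the $U_i$ alone. Hence the two mixtures over $(k,\Xi)$
of the observed sample are within $1/2+2n^2/N$ in total variation. Since
$|\hat\theta-\theta_+|+|\hat\theta-\theta_-|\ge\theta_+-\theta_-$, the risks
of any estimator under these mixtures sum to at least
$v_0b_1(1/2-2n^2/N)$. Letting $N\to\infty$ proves the lemma.
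\end{proof}

\subsection{Theorem~\ref{th:est}}

\begin{proof}
Put $x=x_n+a^2$. In part (a) we may assume $x\le1$, since otherwise
$\omega(x)\ge1$. Let $f^\circ\in\lib$ attain the minimum that defines $a$.

\textit{From the sample to the population.} Each window is an interval of
visits, so the sum defining $r_\chi(h)$ telescopes. Therefore
\[
|r_\chi(h)|\le I_\chi,\qquad |r_\chi(f^\circ)-r_\chi(m)|\le2aI_\chi .
\]
By (\ref{eq:change}), $\PP r_\chi(m)=0$. Summing geometric series gives
$\sum_\chi\exp(-p_\chi)\le2K^2$. Write $\eta=\eta_\chi\le1/2$ and define
\[
\Lambda_1=\max_\chi\{n\eta|\Pn r_\chi(m)|-n\eta^2\Pn I_\chi-p_\chi\}.
\]
The inequality $\exp(z-z^2)\le1+z$, valid for $|z|\le1/2$, gives
$\PP\exp\{\pm\eta r_\chi(m)-\eta^2I_\chi\}\le1$. Hence
$E\exp(\Lambda_1)\le4K^2$. Because $2a\eta\le a^2+\eta^2$,
\begin{equation}\label{eq:L}
L(\hat f)\le L(f^\circ)\le\Lambda_1+na^2 .
\end{equation}

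For $h\in\lib$ and $\sigma\in\{-1,1\}$, let
$\Gamma=\sigma\eta r_\chi(h)-2\eta^2I_\chi$. Then
$|\Gamma|\le2\eta I_\chi\le1$, so
\[
\PP\exp(-\Gamma)\le1-\PP\Gamma+\PP\Gamma^2
\le\exp\{-\sigma\eta\PP r_\chi(h)+6\eta^2\PP I_\chi\}.
\]
It follows that
\[
\Lambda_2=\max_{h,\chi,\sigma}\{n\sigma\eta\PP r_\chi(h)
-6n\eta^2\PP I_\chi-n\Pn\Gamma-p_\chi\}
\]
satisfies $E\exp(\Lambda_2)\le4K^3$. Since $n\Pn\Gamma\le L(h)+p_\chi$, every
$h\in\lib$ satisfies
\[
n\eta|\PP r_\chi(h)|\le6n\eta^2\PP I_\chi+L(h)+\Lambda_2+2p_\chi .
\]
Apply this to $\hat f$ and $f^\circ$, and use (\ref{eq:L}) and $p_\chi\ge1$.
For every window we obtain
\begin{equation}\label{eq:pop}
|\PP r_\chi(\hat f)-\PP r_\chi(f^\circ)|\le12\eta\,\PP I_\chi+\xi p_\chi/\eta,
\end{equation}
where $\xi=x+2\{(\Lambda_1)_++(\Lambda_2)_++na^2+2\}/n$. We have $\xi\ge x$.
Also $E\xi\le Cx$, because $E(\Lambda_i)_+\le\log\{1+E\exp(\Lambda_i)\}$.

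Hoeffding's maximal inequality gives
$E\max_{f\in\lib}|(\Pn-\PP)f_1|\le x_n^{1/2}$. Therefore
\begin{equation}\label{eq:reduce}
E|\hat\theta-\theta|\le x_n^{1/2}+a+E\,\PP|\hat f_1-f_1^\circ| .
\end{equation}
Below, $s$ denotes either $\hat f-f^\circ$ or $f^\circ-\hat f$, so that
$s_{T+1}=0$. We hold the sample, and thus $s$ and $\xi$, fixed until the final
expectations are taken.

\textit{Part (a).} Let
\[
\tilde\epsilon(v)=\min\{\epsilon(v),1/4\},\qquad
\omega_0(v)=\exp\int_0^{1/4}\log\max\{F(u),v\}\dd u .
\]
As in (\ref{eq:omega}),
$\omega_0(v)=\exp\{-\int_v^1\tilde\epsilon(z)\dd z/z\}$ for $v\le1$. The
definition also gives
\begin{equation}\label{eq:omega0}
v^{1/4}\le\omega_0(v)\le F(1/4)^{-3/4}\omega(v),\qquad
\omega_0(v')\le(v'/v)^{1/4}\omega_0(v)\quad(v'\ge v).
\end{equation}
Let $M=\max_{t\le T}A_{t-1}(s_t)_+$. We will show that
\begin{equation}\label{eq:M}
\PP M\le C\omega_0(\xi).
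\end{equation}
This is immediate if $\xi\ge1$, so suppose $\xi<1$. Define
\[
\pi(y)=\PP(M>y),\qquad\kappa(v)=\inf\{y\ge0:\pi(y)\le v\},\qquad
\Phi(v)=\int_0^v\kappa(z)\{1-\tilde\epsilon(z)\}\dd z .
\]
Then $\kappa(v)>y$ if and only if $v<\pi(y)$, and $\PP M=\int_0^1\kappa$. The
function $\Phi$ is concave, because its integrand is nonincreasing.

Fix $y\ge0$. Let $\tau$ be the first $t\le T$ with $s_t>y$, and let
$\tau=\infty$ if there is none. By (\ref{eq:change}),
\[
\pi(y)=\sum_{t=1}^TE_\QQ(G_{t-1}\one\{\tau=t\})\le\QQ(\tau\le T).
\]
By (\ref{eq:change}) and (\ref{eq:lorenz}), it follows that
\[
\PP(A_T=1,M>y)=E_\QQ(G\one\{\tau\le T\})
\ge\int_0^{\pi(y)}\tilde\epsilon(v)\dd v .
\]
Thus $\PP(A_T=0,M>y)\le\int_0^{\pi(y)}(1-\tilde\epsilon)$ for every $y\ge0$.
Integrating over levels gives
\begin{equation}\label{eq:lost}
\begin{split}
\PP\big[(1-A_T)M\one\{M>y\}\big]
&=\int_0^1\PP\{A_T=0,\ M>\max(y,z)\}\dd z\\
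&\le\int_0^1\int_0^{\pi(y)}\one\{v<\pi(z)\}\{1-\tilde\epsilon(v)\}\dd v\dd z
=\Phi\{\pi(y)\}.
\end{split}
\end{equation}

Now fix $\eta=2^{-j}$, let $y$ belong to the grid $\{0,\eta,\ldots,1\}$, and
let $\chi$ be the corresponding window of type (i) for $s$. With
$\zeta=1+\sum_{t=1}^TA_t$,
\[
\sum_{t=1}^TA_t\chi_t(s_{t+1}-s_t)=\one\{M>y\}(s_\zeta-s_\tau)
\le\one\{M>y\}\{(1-A_T)M-y\}.
\]
Also $\PP I_\chi\le\pi(y)$. So (\ref{eq:pop}) and (\ref{eq:lost}) give
\begin{equation}\label{eq:grid}
y\pi(y)\le\Phi\{\pi(y)\}+12\eta\pi(y)+2j\xi/\eta .
\end{equation}
For $v$ with $\kappa(v)>0$, choose the grid point $y$ with
$y<\kappa(v)\le y+\eta$. Then $\pi(y+\eta)\le v<\pi(y)$. By (\ref{eq:grid}),
the inequality $yv'\le\Phi(v')+12\eta v'+2j\xi/\eta$ holds at $v'=\pi(y)$ and
at $v'=\pi(y+\eta)$. By concavity of $\Phi$ it holds at $v'=v$. Hence
\[
v\kappa(v)\le\Phi(v)+13\eta v+2j\xi/\eta,
\]
and this is trivially true when $\kappa(v)=0$. For $\xi\le v\le1$, take the
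smallest $j\ge1$ with $2^{-j}\le(\xi/v)^{1/2}$. We have $j\le\bar\jmath$
because $\xi\ge x_n$. Thus
\[
v\kappa(v)\le\Phi(v)+C(\xi v)^{1/2}\{1+\log(v/\xi)\},\qquad\xi\le v\le1.
\]
We integrate this inequality, as in the proof of the lemma of
\citet{Gehring73}. For almost every $v\in[\xi,1]$,
\[
\frac{\dd}{\dd v}\frac{\omega_0(v)\Phi(v)}{v}
=\frac{\omega_0(v)\{1-\tilde\epsilon(v)\}}{v^2}\{v\kappa(v)-\Phi(v)\}
\le C\omega_0(v)\,\xi^{1/2}v^{-3/2}\{1+\log(v/\xi)\}.
\]
Using $\Phi(\xi)\le\xi$, $\omega_0(1)=1$, and (\ref{eq:omega0}), we find
\[
\Phi(1)\le\omega_0(\xi)\left\{1+C\int_1^\infty z^{-5/4}(1+\log z)\dd z\right\}.
\]
Since $\PP M\le\frac43\Phi(1)$, this proves (\ref{eq:M}).

Applying (\ref{eq:M}) to both choices of $s$ gives
$\|\hat f-f^\circ\|_*\le C\omega_0(\xi)$. By (\ref{eq:omega0}) and Jensen's
inequality, $E\omega_0(\xi)\le\omega_0(x)E(\xi/x)^{1/4}\le C\omega_0(x)$. Part
(a) now follows from (\ref{eq:reduce}) and (\ref{eq:omega0}), because $a$ and
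$x_n^{1/2}$ are at most $x^{1/2}\le\omega_0(x)$.

\textit{Part (b).} Put $\alpha=\gamma/(1+\gamma)$, so that $\beta=\alpha^T$.
Constants may now depend on $(\gamma,T)$, and $E\xi\le Cx_n$. Let
$B=\{A_t=1,s_t>y\}$. Since $G_t\ge G$ and $\epsilon(v)=v^{1/\gamma}$,
equations (\ref{eq:change}) and (\ref{eq:lorenz}) give
\begin{equation}\label{eq:power}
\QQ(s_t>y)\le C\,\PP(B)^\alpha .
\end{equation}
Take $y=32\eta=2^{5-j}\le1$, and let $\chi$ be the window of type (ii) at
visit $t$, so that $I_\chi=\one_B$. On $B$ we have
$s_t-s_{t+1}\ge y/2-(s_{t+1}-y/2)_+$. As $12\eta=3y/8$, equations
(\ref{eq:pop}) and (\ref{eq:change}) yield
\begin{equation}\label{eq:rec}
\frac y8\,\PP(B)\le\int_{y/2}^\infty\QQ(s_{t+1}>z)\dd z+\frac{32\xi p_\chi}{y}.
\end{equation}
Choose an exponent $\rho$ and a scale $\delta$ as follows.
\begin{itemize}
\item If $\beta<1/2$, take $\max(2,\alpha/\beta)<\rho<1/\beta$ and
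$\delta=\xi^{1/\rho}$. In this case $p_\chi\le Cj\le Cy^{2-\rho}$.
\item If $\beta>1/2$, take $1/\beta<\rho<2$ and
$\delta=x_n^{1/2}(\xi/x_n)^{1/\rho}$. Since
$2^{\bar\jmath+1-j}\le y/x_n^{1/2}$, in this case
$p_\chi\le C(y/x_n^{1/2})^{2-\rho}$.
\end{itemize}
In both cases $\xi p_\chi/y^2\le C(\delta/y)^\rho$, $\delta\ge x_n^{1/2}$, and
$\rho\alpha^{T-1}>1$. We claim that
\begin{equation}\label{eq:weak}
\QQ(s_t>y)\le C(\delta/y)^{\rho\alpha^{T+1-t}},\qquad y>0,\quad
1\le t\le T+1.
\end{equation}
This holds at $T+1$ because $s_{T+1}=0$. Suppose it holds at $t+1$, where the
exponent is $k=\rho\alpha^{T-t}\in(1,\rho]$. Any power of two $y$ in
$[32\delta,1]$ has the form $2^{5-j}$ with $j\le\bar\jmath$. For such $y$,
(\ref{eq:rec}) gives $\PP(B)\le C(\delta/y)^k$, and (\ref{eq:power}) gives
(\ref{eq:weak}) at $t$. For other $y\in(64\delta,1)$, round down to a power of
two. For $y\le64\delta$ or $y\ge1$ the claim is trivial.

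Integrating (\ref{eq:weak}) at $t=1$ gives
\[
\PP(s_1)_+\le\int_0^1\min\{1,C(\delta/y)^{\rho\beta}\}\dd y
\le C\delta^{\min(\rho\beta,1)}.
\]
By Jensen's inequality, the expectation of the right side is at most
$Cx_n^\beta$ in the first case and $Cx_n^{1/2}$ in the second. Together with
(\ref{eq:reduce}), this proves part (b).
\end{proof}

\subsection{Theorems~\ref{th:long} and~\ref{th:short}}

\begin{proof}
The upper bounds are Theorem~\ref{th:est} with $a=0$. For the lower bounds we
choose the $v_t$ in Lemma~\ref{le:lower}.

For Theorem~\ref{th:long}, put $\ell=\log(4/x_n)>1$,
$h=\ell/(T-1)\le1/\ell$, and $v_t=\exp(-ht)$. Then $v_{T-1}=x_n/4\le F(1/4)$,
so $\epsilon(v_{T-1})\le1/4$ and the lemma applies. We have
$1/v_t\le\exp(h)/v\le(1+2h)/v$ for $v\le v_{t-1}$. By (\ref{eq:omega}), the
product in the lemma is at least
\[
\omega(x_n/4)^{1+2h}\ge\omega(x_n/4)\exp(-2h\ell)\ge\tfrac14\exp(-2)\,\omega(x_n).
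\]
Here we used $\omega(x)\ge x$ and $\omega(x/4)\ge\omega(x)/4$. The bound
follows because $64\exp(2)<500$.

For Theorem~\ref{th:short}, $\epsilon(v)=v^{1/\gamma}$. With
$\alpha=\gamma/(1+\gamma)$, both conditions of the lemma hold whenever
\begin{equation}\label{eq:cond}
v_{T-1}^{1/\alpha}\le2^{-4-\gamma}x_n .
\end{equation}
Also $\int_{v_t}^{v_{t-1}}\epsilon\le v_{t-1}^{1/\alpha}$. For part (a), take
$v_0=(2^{-4-\gamma}x_n)^\beta$ and $v_t=v_{t-1}^{1/\alpha}$. Then
(\ref{eq:cond}) holds with equality, and every factor in the product is at
least $1/2$. Hence $\risk\ge2^{-T-3}v_0$.

For part (c), take $v_t=2^{-\lambda^t}$ with $\lambda=1+1/(2\gamma)$. Then
(\ref{eq:cond}) holds once $T\ge C\log\log(16/x_n)$. The product is at least
$\exp\{-\sum_{t\ge0}v_t^{1/(2\gamma)}\}$, which is a positive number depending
only on $\gamma$.
\end{proof}

\subsection{Theorem~\ref{th:dr}}

\begin{proof}
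If (\ref{eq:criterion}) fails, then $\omega(x_n)\ge\omega(0)>0$. Take
$\tilde g\equiv1$ and $T\ge1+\log^2(4/x_n)$. By Theorem~\ref{th:long}, for all
large $n$ every estimator has worst-case risk at least $\omega(0)/500$ over
the cases with $m\in\lib$.

Suppose (\ref{eq:criterion}) holds. Then $\omega(x_n)\to0$, so
$\lambda_n\to\infty$. Also $\lambda_n=o(n^{1/2})$, by (\ref{eq:omega0}). For
large $n$ the weights are nondecreasing in $t$ and bounded by $\lambda_n$, so
\[
\sum_{t=1}^T|A_{t-1}w_{t-1}-A_tw_t|\le2\lambda_n,\qquad
|D_{w,\hat f}|\le3\lambda_n .
\]
Given the first half of the sample, the standard deviation of
$\hat\theta_{\rm dr}$ is therefore $O(\lambda_nn^{-1/2})=o(1)$. It remains to
bound its conditional bias, which is given by (\ref{eq:bias}).

If $m\in\lib$, the absolute bias is at most $2\lambda_n\|\hat f-m\|_*$. By
Theorem~\ref{th:est}(a) and $\omega(2x_n)\le2\omega(x_n)$, its expectation is
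at most $CF(1/4)^{-3/4}\omega(x_n)^{1/2}$, which tends to zero.

If $\tilde g=g$, the conditional mean of $A_{t-1}w_{t-1}-A_tw_t$ given
$A_{t-1}=1$ and $H_t$ is $w_{t-1}-g_tw_t\ge0$. Since $|\hat f_t-m_t|\le1$, the
absolute bias is at most
\[
\sum_{t=1}^TE(A_{t-1}w_{t-1}-A_tw_t)=1-E_\QQ\min(1,\lambda_nG)
\le F(1/\lambda_n),
\]
which also tends to zero. None of these bounds depends on $T$, $\lib$,
$\tilde g$, or $\PP$.
\end{proof}

\end{document}
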